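\documentclass[letterpaper,11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbb{X}}
\DeclareMathOperator{\sgn}{sgn}

\title{{\bf On the convergence of Hedge to evolutionarily dominant equilibria}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by a theorem of Avramopoulos on computing globally incrementally deployable strategies, we study Hedge in single-population games with continuous payoffs in which every equilibrium is evolutionarily dominant. We assume an interior start and a learning rate that vanishes but is not summable. By one induction, run backward in time, we show that the iterates approach the set of equilibria. They converge to a point if the equilibrium is unique or if the learning rate is square summable. The original theorem asserts convergence to a point without either proviso, and we show that this is false, even for monotone payoffs. In fact, every vanishing schedule that is not square summable fails in some three-strategy game of the above kind.
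\end{abstract}

\section{Introduction}

\subsection{Our question: Why does Hedge find a dominant equilibrium?}

\citet{A18} formalizes incremental deployability and asks whether a strategy that is deployable against all others can be computed. His main convergence result, Theorem 9 of that paper, concerns the multiplicative weights algorithm Hedge \citep{FS}. It states that if payoffs are continuous and every equilibrium is evolutionarily dominant, then Hedge converges from any interior strategy to an equilibrium, provided that the learning rate satisfies
\begin{align}
\alpha_k>0,\qquad \lim_{k\to\infty}\alpha_k=0,\qquad \sum_{k=0}^\infty\alpha_k=\infty.\label{rate}
\end{align}
The principal example is a game with a globally evolutionarily stable strategy (GESS). We ask how little is needed to prove this theorem, and how much of it is true.

\subsection{Our contributions and techniques}

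\subsubsection{On a backward proof of convergence}

Under the hypotheses above, Theorem \ref{main} shows that the iterates approach the equilibrium set. They converge to a point if there is a GESS, or if $\sum\alpha_k^2<\infty$.

The simplest earlier proof we know of convergence to the set is that of \citet[Theorem 4.6]{MZ}, which is formulated for general mirror maps. It has three parts: a second-order bound on the change of a potential, a lemma showing that the iterates return to every neighborhood of the equilibria, and a case analysis on two nested neighborhoods showing that they eventually stay. The proof of \citet{A18} also has a second-order bound, obtained from a convexity lemma, and a recurrence lemma.

We use none of these three parts. We measure the progress of a step at the point where it \emph{ends}, and there the nonnegativity of relative entropy gives an inequality with no error term. It follows that a late iterate far from equilibrium has a predecessor that is farther still. Tracing predecessors back to a fixed time then bounds how late such an iterate can be.

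\subsubsection{On the necessity of a correction}

We do not prove the original statement verbatim, because it is false. The last step of its proof deduces from $\alpha_k\to0$ that the tails of $\sum\alpha_k(e^{\alpha_k}-1)$ vanish, which requires $\sum\alpha_k^2<\infty$. Theorem \ref{sharp} shows that no other argument can avoid this requirement: every schedule satisfying \eqref{rate} with $\sum\alpha_k^2=\infty$ has a counterexample. It also gives, for one such schedule, a counterexample with monotone payoffs, a case that the original statement names explicitly. Thus Theorem \ref{main} obtains the original conclusion for exactly those schedules under which it is valid.

\subsection{Overview of the rest of this paper}

Section \ref{prelim} fixes definitions and Section \ref{convergence} contains the whole convergence proof. Section \ref{limits} gives the counterexamples, Section \ref{related} discusses related work, and Section \ref{conclusion} concludes. An appendix records short proofs of two other results highlighted by \citet{A18}.

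\section{Game theory preliminaries}
\label{prelim}

\subsection{Equilibria and evolutionary dominance}

Let $\X$ be the probability simplex in $\mathbb{R}^n$. A \emph{game} is a continuous, possibly nonlinear, operator $C:\X\to[0,1]^n$, whose value at $X$ we write as $CX$. A strategy $X$ is an \emph{equilibrium} if $(Y-X)\cdot CX\le0$ for all $Y\in\X$. The set $\X^*$ of equilibria is closed, hence compact. The game is \emph{monotone} if $(X-X')\cdot(CX-CX')\le0$ for all $X,X'\in\X$.

\begin{definition}
We say that \emph{every equilibrium of $C$ is evolutionarily dominant} if $\X^*\ne\emptyset$ and
\begin{align}
\forall Y\in\X^*\ \ \forall X\in\X\setminus\X^*:\quad (Y-X)\cdot CX>0.\label{dom}
\end{align}
\end{definition}

In the terminology of \citet{A18}, $\X^*$ is an EDset all of whose members are EDSs. A GESS is the case in which $\X^*$ is a singleton.

\subsection{Hedge and relative entropy}

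From an interior strategy $X^0$, Hedge generates the interior strategies
\begin{align}
X^{k+1}(i)=\frac{X^k(i)\exp\{\alpha_k(CX^k)_i\}}{Z_k},\qquad Z_k=\sum_{j=1}^nX^k(j)\exp\{\alpha_k(CX^k)_j\}.\label{hedge}
\end{align}
The relative entropy is $RE(Y,X)=\sum_{i:Y(i)>0}Y(i)\ln(Y(i)/X(i))$. For fixed $Y$ it is a continuous function from $\X$ to $[0,\infty]$, finite in the interior and zero at $Y$. We also use Pinsker's inequality, $RE(Y,X)\ge\frac12\|Y-X\|_1^2$.

\section{Asymptotic convergence by backward induction}
\label{convergence}

\begin{theorem}
\label{main}
Let $C:\X\to[0,1]^n$ be a continuous game in which every equilibrium is evolutionarily dominant. Let $X^0$ be interior and let $\{\alpha_k\}$ satisfy \eqref{rate}.
\begin{itemize}
\item[(i)] The distance from $X^k$ to $\X^*$ tends to zero. In particular, if $C$ has a GESS, then $X^k$ converges to it.
\item[(ii)] If also $\sum\alpha_k^2<\infty$, then $X^k$ converges to a point of $\X^*$.
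\end{itemize}
\end{theorem}

The proof uses two facts about a single step.

\begin{lemma}
\label{step}
For every $k$ we have $\|X^{k+1}-X^k\|_1\le e^{\alpha_k}-1$, and for every $Y\in\X$,
\begin{align}
RE(Y,X^k)\ge RE(Y,X^{k+1})+\alpha_k(Y-X^{k+1})\cdot CX^k.\label{key}
\end{align}
\end{lemma}

\begin{proof}
Each ratio $X^{k+1}(i)/X^k(i)$ lies in $[e^{-\alpha_k},e^{\alpha_k}]$, which gives the first claim. By \eqref{hedge},
\[
RE(Y,X^k)-RE(Y,X^{k+1})=\alpha_kY\cdot CX^k-\ln Z_k.
\]
At $Y=X^{k+1}$ the left side is nonnegative, so $\ln Z_k\le\alpha_kX^{k+1}\cdot CX^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Fix $\epsilon>0$ and let
\[
\mathbb{F}=\{X\in\X : RE(Y,X)\ge\epsilon\text{ for all }Y\in\X^*\}.
\]
This set is compact and disjoint from $\X^*$, so by \eqref{dom} there is $\delta>0$ with $(Y-X)\cdot CX\ge2\delta$ for all $Y\in\X^*$ and $X\in\mathbb{F}$. Since $X^{k+1}-X^k\to0$ and $C$ is uniformly continuous, there is $K$ with $\|CX^{k+1}-CX^k\|_1\le\delta$ for all $k\ge K$. Hence, for $k\ge K$, inequality \eqref{key} gives
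\[
X^{k+1}\in\mathbb{F}\ \Longrightarrow\ \forall Y\in\X^*:RE(Y,X^k)\ge RE(Y,X^{k+1})+\delta\alpha_k\ \Longrightarrow\ X^k\in\mathbb{F}.
\]
Fix $Y\in\X^*$. If $X^m\in\mathbb{F}$ with $m>K$, applying this for $k=m-1,\ldots,K$ yields
\[
\delta\sum_{k=K}^{m-1}\alpha_k\le RE(Y,X^K)<\infty.
\]
By \eqref{rate}, this holds for only finitely many $m$. All later iterates lie outside $\mathbb{F}$, hence within $\ell_1$ distance $\sqrt{2\epsilon}$ of $\X^*$.

(ii) Let $Y$ be an accumulation point of $\{X^k\}$. By (i), $Y\in\X^*$. We have $(Y-X^k)\cdot CX^k\ge0$, either by \eqref{dom} or because $X^k$ is an interior equilibrium, at which all payoffs are equal. Lemma \ref{step} therefore gives $RE(Y,X^{k+1})\le RE(Y,X^k)+\alpha_k(e^{\alpha_k}-1)$, so for every $k$,
\[
\limsup_{m\to\infty}RE(Y,X^m)\le RE(Y,X^k)+\sum_{j\ge k}\alpha_j(e^{\alpha_j}-1).
\]
The series converges because $\sum\alpha_j^2<\infty$. The right side thus tends to zero along a subsequence with $X^k\to Y$, and so $X^m\to Y$.
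\end{proof}

\section{Limitations of convergence to a point}
\label{limits}

This section is not needed for Theorem \ref{main}. It shows that the extra hypothesis in part (ii) cannot be weakened.

\begin{theorem}
\label{sharp}
Let $n=3$.
\begin{itemize}
\item[(i)] For every schedule satisfying \eqref{rate} with $\sum\alpha_k^2=\infty$, there are a continuous game in which every equilibrium is evolutionarily dominant and an interior $X^0$ such that $\{X^k\}$ does not converge.
\item[(ii)] For some schedule satisfying \eqref{rate}, there is such a game that is also monotone.
\end{itemize}
\end{theorem}

In both examples the equilibria form a segment. The iterates overshoot it repeatedly, and the overshoots carry them back and forth along it.

\subsection{Games with a segment of equilibria}

Write $t=X(1)-X(2)$ and $z=X(3)$, and let $\mathbb{L}=\{X\in\X:t=0\}$.

\begin{lemma}
\label{family}
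Let $s,b:\X\to[-\frac12,\frac12]$ be continuous and zero on $\mathbb{L}$, with $|b|<ts$ off $\mathbb{L}$. Let $CX=(\frac12-s,\frac12+s,\frac12+b)$. Then $\X^*=\mathbb{L}$ and \eqref{dom} holds.
\end{lemma}

\begin{proof}
On $\mathbb{L}$ all payoffs are equal, so $\mathbb{L}\subseteq\X^*$. If $Y\in\mathbb{L}$ and $X\notin\mathbb{L}$, then $(Y-X)\cdot CX=ts+(Y(3)-z)b>0$. This shows both that $X\notin\X^*$ and that \eqref{dom} holds.
\end{proof}

We write interior strategies as
\[
X^k=\frac{(e^{u_k},e^{-u_k},e^{v_k})}{2\cosh u_k+e^{v_k}},\qquad\text{so that}\qquad t_k=\frac{2\sinh u_k}{2\cosh u_k+e^{v_k}}.
\]
In these games \eqref{hedge} becomes
\begin{align}
u_{k+1}=u_k-\alpha_ks(X^k),\qquad v_{k+1}=v_k+\alpha_kb(X^k).\label{uv}
\end{align}
Note that $t_k$ has the sign of $u_k$ and that $|t_k|\le|u_k|$. If $\{(u_k,v_k)\}$ is bounded, then also $|t_k|\ge c|u_k|$ for a constant $c>0$.

Both constructions start at $(u_0,v_0)=(1,0)$ and are steered by the sign
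\[
\sigma_k=\begin{cases}+1,&v_k\le0,\\ -1,&v_k\ge1,\\ \sigma_{k-1},&\text{otherwise.}\end{cases}
\]
We will show that $\{(u_k,v_k)\}$ is bounded and that $\sigma_k$ changes infinitely often. Then $\{X^k\}$ has an accumulation point with $v\le0$ and another with $v\ge1$, so it does not converge.

\subsection{Every schedule that is not square summable fails}

\begin{proof}[Proof of Theorem \ref{sharp}(i)]
We first construct the orbit and then fit a game to it.

Split the indices into consecutive finite blocks, with $\sum\alpha_k^2\ge j^2$ over the $j$th block. On that block choose $\eta_k\in[\frac1{4j},\frac1{2j}]$ and put $a_k=\alpha_k\eta_k$. By avoiding countably many values at each choice, we make $1,a_0,a_1,\ldots$ linearly independent over $\mathbb{Q}$. Then $\eta_k\to0$, $a_k\to0$ and $\sum a_k^2=\infty$, so also $\sum a_k=\infty$. Define
\[
u_{k+1}=u_k-a_k\sgn u_k,\qquad v_{k+1}=v_k+\tfrac12\sigma_ka_k|t_k|.
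\]

By linear independence, the $u_k$ are nonzero and distinct. They change sign infinitely often, since $\sum a_k=\infty$. At a change of sign $|u_{k+1}|<a_k$, and otherwise $|u_{k+1}|<|u_k|$. Hence $u_k\to0$. Summing $u_{k+1}^2=u_k^2-2a_k|u_k|+a_k^2$ now shows that $\sum a_k|u_k|=\infty$.

The sequence $\{v_k\}$ is bounded, because its steps are bounded and point toward $[0,1]$ whenever it is outside that interval. Therefore $\sum a_k|t_k|=\infty$. If $\sigma_k$ were eventually constant, $\{v_k\}$ would be unbounded. So $\{X^k\}$ does not converge.

The points $X^k$ are distinct, lie off $\mathbb{L}$, and accumulate only on $\mathbb{L}$. Thus $\mathbb{D}=\mathbb{L}\cup\{X^k:k\ge0\}$ is closed, and the function equal to $0$ on $\mathbb{L}$ and to $\eta_k$ at $X^k$ is continuous on $\mathbb{D}$. By Tietze's theorem it has a continuous extension $\tilde\eta:\X\to[0,\frac12]$. The extension $\eta=\min\{\frac12,\tilde\eta+\operatorname{dist}(\cdot,\mathbb{D})\}$ is moreover positive off $\mathbb{L}$. Likewise, the $X^k$ form a closed discrete subset of $\X\setminus\mathbb{L}$, so there is a continuous $\sigma:\X\setminus\mathbb{L}\to[-1,1]$ with $\sigma(X^k)=\sigma_k$.

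Put $s=\eta\sgn t$ and $b=\frac12\sigma\eta|t|$ off $\mathbb{L}$, and $s=b=0$ on $\mathbb{L}$. Both functions are continuous, since they are bounded in absolute value by $\eta$. Lemma \ref{family} applies, and our orbit satisfies \eqref{uv}.
\end{proof}

\subsection{Monotonicity does not restore convergence}

\begin{proof}[Proof of Theorem \ref{sharp}(ii)]
Here we fix the game and then fit a schedule to it. Let
\[
H(t,z)=\tfrac18(2|t|+zt)|t|^{1/3},\qquad s=\partial_tH=\tfrac16(2\sgn t+z)|t|^{1/3},\qquad b=\partial_zH=\tfrac18t|t|^{1/3}.
\]
Off $\mathbb{L}$ we have $ts\ge\frac16|t|^{4/3}>|b|$, so Lemma \ref{family} applies. Since $H$ is convex in $t$ and affine in $z$,
\[
H(t',z)-H(t,z')\ge s\,(t'-t)-b\,(z'-z).
\]
Adding the same inequality with $X$ and $X'$ exchanged gives
\[
(X-X')\cdot(CX-CX')=-(t-t')(s-s')+(z-z')(b-b')\le0,
\]
so the game is monotone.

Let $h_k=(k+1)^{-1/2}$. For $k\ge1$, call step $k$ \emph{long} if $(-1)^k=\sigma_{k-1}$ and \emph{short} otherwise. Set $u_k=(-1)^kh_k$ if step $k$ is long and $u_k=(-1)^kh_k^2$ if it is short. For $k\ge0$ define $\alpha_k=(u_k-u_{k+1})/s(X^k)>0$ and $v_{k+1}=v_k+\alpha_kb(X^k)$. Then \eqref{uv} holds, and
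\[
v_{k+1}-v_k=(|u_k|+|u_{k+1}|)\,\frac{3t_k}{4(2+z_k\sgn t_k)}.
\]
Every step changes $v$ by at most $2$. A short step changes it by at most $2h_k^3$, which is summable. A long step moves it in the direction $\sigma_{k-1}$ by at least $h_k|t_k|/4$.

A long upward step requires $v_{k-1}<1$, so it ends at $v_{k+1}<5$. Similarly, a long downward step ends above $-4$. As the short steps are summable, $\{v_k\}$ is bounded, and hence $|t_k|\ge c|u_k|$. If $\sigma_k$ were eventually constant, every second step would move $v$ in one fixed direction by at least $c/(4(k+1))$, contradicting boundedness. So $\{X^k\}$ does not converge.

Finally, $\alpha_k\le12h_k/(ch_k^2)^{1/3}\to0$. Also $\sum\alpha_k=\infty$, because $|v_{k+1}-v_k|\le\alpha_k$ and $\{v_k\}$ does not converge. Thus \eqref{rate} holds.
\end{proof}

\section{Other related work}
\label{related}

\subsection{On convergence under variational stability}

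What we contribute in Theorem \ref{main} is the proof. Part (i) is in substance the entropic case of \citet[Theorem 4.6]{MZ}, where condition \eqref{dom} appears as global variational stability. \citet{HLMS} prove convergence of dual averaging to a GESS in population games, again by a recurrence lemma followed by a forward induction. Convergence to a point under square summability is proved in related settings by \citet{Doan} and \citet{Zhou}, and our part (ii) ends with the standard quasi-Fej\'er argument that they also use.

The ingredients of part (i) have precedents as well. Relative entropy is the potential of \citet{FS}, and \eqref{key} is a consequence of the three-point identity of \citet{CT}. Usually one goes on to convert \eqref{key} into a second-order bound at $X^k$. Moving the operator to the new iterate by uniform continuity is a device from the analysis of iterations for accretive operators (for example, see \citealp{MN}). Our observation is that, after this move, the set of strategies far from equilibrium is invariant under taking predecessors, so that recurrence and stability follow from one induction.

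\subsection{On the failure of iterates to converge}

\citet{BP} construct a mirror map for which mirror descent does not converge, and \citet{RZ} constructs nonconvergent subgradient sequences for nonconvex functions. Theorem \ref{sharp} differs in that it keeps the entropic mirror map and the dominance condition \eqref{dom}, and in that part (i) covers every vanishing schedule that is not square summable.

\section{Concluding remarks}
\label{conclusion}

When payoffs are continuous and all equilibria are evolutionarily dominant, approach to the equilibrium set under \eqref{rate} follows from the nonnegativity of relative entropy and from compactness. Selecting one equilibrium is a separate matter. Among the schedules satisfying \eqref{rate}, exactly the square summable ones guarantee it in all such games from all interior starts. Our counterexamples have nonlinear payoffs, and we make no claim that square summability is necessary in symmetric bimatrix games.

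\begin{thebibliography}{99}

\bibitem[Avramopoulos(2018)]{A18}
I.~Avramopoulos. On incremental deployability. arXiv:1805.10115, 2018.

\bibitem[Bolte and Pauwels(2020)]{BP}
J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.

\bibitem[Chen and Teboulle(1993)]{CT}
G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3(3), 1993.

\bibitem[Chen et~al.(2009)]{CDT}
X.~Chen, X.~Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 56(3), 2009.

\bibitem[Doan et~al.(2018)]{Doan}
T.~T. Doan, S.~Bose, D.~H. Nguyen, and C.~L. Beck. Convergence of the iterates in mirror descent methods. arXiv:1805.01526, 2018.

\bibitem[Freund and Schapire(1999)]{FS}
Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29, 1999.

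\bibitem[Griesmer et~al.(1963)]{GHR}
J.~H. Griesmer, A.~J. Hoffman, and A.~Robinson. On symmetric bimatrix games. IBM Research Paper RC-959, 1963.

\bibitem[Hadikhanloo et~al.(2022)]{HLMS}
S.~Hadikhanloo, R.~Laraki, P.~Mertikopoulos, and S.~Sorin. Learning in nonatomic games, Part I: Finite action spaces and population games. \emph{Journal of Dynamics and Games}, 2022. arXiv:2107.01595.

\bibitem[Mertikopoulos and Zhou(2019)]{MZ}
P.~Mertikopoulos and Z.~Zhou. Learning in games with continuous action sets and unknown payoff functions. \emph{Mathematical Programming}, 173, 2019. arXiv:1608.07310.

\bibitem[Moore and Nnoli(2001)]{MN}
C.~Moore and B.~V.~C. Nnoli. Iterative solution of nonlinear equations involving set-valued uniformly accretive operators. \emph{Computers and Mathematics with Applications}, 42, 2001.

\bibitem[R\'ios-Zertuche(2020)]{RZ}
R.~R\'ios-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.

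\bibitem[Tsaknakis and Spirakis(2009)]{TS}
H.~Tsaknakis and P.~G. Spirakis. A graph spectral approach for computing approximate Nash equilibria. arXiv:0909.4686, 2009.

\bibitem[Zhou et~al.(2017)]{Zhou}
Z.~Zhou, P.~Mertikopoulos, N.~Bambos, S.~Boyd, and P.~W. Glynn. On the convergence of mirror descent beyond stochastic convex programming. arXiv:1706.05681, 2017.

\end{thebibliography}

\appendix

\section{Two companion results}

The following two results of \citet{A18} are independent of the convergence theorem. We record short proofs, without claiming new ideas for them.

\subsection{Equilibria as maximal elements}

Let $F$ be a continuous vector field on a convex set. Write $Y\succ X$ if $(Y-X)\cdot F(W)>0$ for every $W$ on the segment $[X,Y]$. This relation is asymmetric, and it is the strict linear polyorder of \citet{A18}. The argument below is his, without its preparatory lemmas.

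\begin{proposition}
A point $X$ is $\succ$-maximal if and only if $(Y-X)\cdot F(X)\le0$ for all $Y$.
\end{proposition}

\begin{proof}
If $Y\succ X$, taking $W=X$ gives $(Y-X)\cdot F(X)>0$. Conversely, if $(Y-X)\cdot F(X)>0$, then $(Y-X)\cdot F(W)>0$ for all $W$ near $X$, so $X+\theta(Y-X)\succ X$ for small $\theta>0$.
\end{proof}

\subsection{Hardness of approximating symmetric equilibria}

\citet{CDT} show that, unless $\mathbf{PPAD}\subseteq\mathbf{P}$, no algorithm finds an $\epsilon$-approximate Nash equilibrium of a bimatrix game with payoffs in $[0,1]$ in time polynomial in the input size and $1/\epsilon$. Like \citet{A18}, we reduce from this problem. We use the symmetrization of \citet{GHR}. An approximation-preserving reduction to symmetric equilibria already appears in \citet[Theorem 1]{TS}.

\begin{proposition}
If symmetric equilibria of symmetric bimatrix games with positive payoffs admit a fully polynomial time approximation scheme, then $\mathbf{PPAD}\subseteq\mathbf{P}$.
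\end{proposition}

\begin{proof}
Given $(A,B)$, shift its payoffs into $[1,2]$ and let $G=\left(\begin{smallmatrix}0&A\\B^T&0\end{smallmatrix}\right)$. Adding $1$ to every entry of $G$ makes it positive without changing its approximate equilibria. For $\epsilon\le\frac14$, the scheme therefore returns a strategy $X=(pP,qQ)$, with $P,Q$ probability vectors and $p+q=1$, such that $M-X\cdot GX\le\epsilon$, where $M=\max_i(GX)_i$.

Since $GX=(qAQ,\,pB^TP)$, we have $M\ge\max\{p,q\}\ge\frac12$ and $X\cdot GX=pq\,(P\cdot AQ+P\cdot BQ)\le4pq$. Hence $pq\ge\frac1{16}$. Moreover, $M=pM+qM\ge pq\,(\max_i(AQ)_i+\max_j(B^TP)_j)$, and so
\[
\Big(\max_i(AQ)_i-P\cdot AQ\Big)+\Big(\max_j(B^TP)_j-P\cdot BQ\Big)\le\frac{\epsilon}{pq}\le16\epsilon.
\]
Both terms on the left are nonnegative, so $(P,Q)$ is a $16\epsilon$-approximate equilibrium of $(A,B)$.
\end{proof}

\end{document}
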